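# Which Observations Can an Equilibrium Ignore? A Complete Graphical Criterion for Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal graph of a game sometimes guarantees an equilibrium in which certain observations are never used. Milch and Koller (2008) gave a polynomial-time reduction that finds such observations. It has remained open whether the observations it keeps are really needed, since completeness theorems of this kind were known only for a single agent. This paper settles the question for two players who have sufficient recall and whose payoffs depend on the same variables. For each retained observation of a chance variable or of an opponent's action, we construct a zero-sum game on the given graph in which every Nash equilibrium uses that observation. The graph may have any number of decisions, hidden variables and directly observed actions. The result is also a complete criterion for positive value of information in zero-sum games. We further show that the reduction is incomplete for three players, and for two players whose payoffs depend on different variables.

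## 1 Introduction

An agent that learns against an adversary usually sees much more than it needs. Each observation that can be discarded makes its policy space smaller. An observation that cannot be discarded, such as a sensitive attribute or an overseer's action, is one to which an optimal agent may have to respond. Probabilities and payoffs are rarely known in advance, so one would like to tell the two cases apart from the causal graph alone (Lee and Bareinboim, 2020; Everitt et al., 2021).

Multi-agent influence diagrams give this question a precise form (Koller and Milch, 2003; Hammond et al., 2023). A directed acyclic graph $G$ contains chance, decision and payoff nodes. An arc $(t,X)$ into a decision $X$ means that $t$ is known when $X$ is chosen. We call a set $J$ of such arcs *dispensable* if

$$\text{every game on } G \text{ has a Nash equilibrium that ignores all arcs in } J. \tag{1}$$

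Milch and Koller (2008) used d-separation to compute a set $H^*$ of arcs whose complement is dispensable. Their reduction is minimal with respect to a stronger requirement, called *safety*: all equilibria of the reduced game must remain equilibria of the original game. This leaves (1) undecided, because (1) asks for only one surviving equilibrium.

For a single agent, complete criteria were proved for one decision by Lee and Bareinboim (2020) and Everitt et al. (2021), and for several decisions by van Merwijk et al. (2022). These proofs pass a secret along a path of the graph and reward the agent for reporting it. In a game, the path may run through decisions of the opponent, who gains by corrupting the secret. Moreover, all equilibria must be excluded, including those sustained by threats.

This paper proves that the reduction is exact for two players with sufficient recall and common payoff variables. For every set $J$ of arcs that report chance variables or the opponent's actions,

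$$J \text{ is dispensable} \iff J\cap H^*=\emptyset. \tag{2}$$

The equivalence remains true when (1) ranges over zero-sum games only.

Section 2 states the results. Section 2.1 gives (2), Section 2.2 shows where it stops holding, and Section 2.3 discusses what is new. Section 3 compares the results with earlier work. The proofs are in Section 4, and Section 5 lists the remaining problems.

## 2 Main Results

We first fix the setting.

A *diagram* is a finite directed acyclic graph $G$ with chance nodes, decisions and payoff nodes. Each decision is owned by a player, and player $i$ has one payoff node $U_i$, which has no children. We write $\mathrm{pa}(v)$ for the parents of $v$ in $G$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family.

A *game on $G$* specifies:

- a finite domain for every chance node and decision;
- a conditional distribution of every chance node given its parents;
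- a real payoff $u_i$ for each player, which is a function of $\mathrm{pa}(U_i)$.

A *strategy* assigns to each of the player's decisions $X$ a *rule*, that is, a conditional distribution of $X$ given $\mathrm{pa}(X)$. It *ignores* the arc $(t,X)$ if this rule does not depend on $t$.

Let $I$ be the set of arcs into decisions. An arc $(t,X)\in I$ is an *observation* if $t$ is a chance node or a decision of another player. The other arcs of $I$ record a player's own moves. For $H\subseteq I$, let $G_H$ be $G$ with the arcs of $I\setminus H$ deleted, and let $H_X=\{t:(t,X)\in H\}$.

A decision $X$ of player $i$ *relies on* a decision $D\ne X$ if $U_i$ is a descendant of $X$ and a new parent added to $D$ is d-connected to $U_i$ given $\mathrm{fa}(X)$ (Koller and Milch, 2003). A player has *sufficient recall* if this relation is acyclic on that player's decisions.

We call $H\subseteq I$ *closed* if, for every player $i$ and every decision $X$ of $i$ that is an ancestor of $U_i$ in $G_H$,

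$$\mathrm{pa}(X)\setminus H_X \text{ is d-separated from } U_i \text{ by } H_X\cup\{X\} \text{ in } G_H. \tag{3}$$

This is the d-separation condition behind the reduction of Milch and Koller, in our notation.

### 2.1 Case I: Two Players with Common Payoff Variables

**Theorem 1 (complete criterion).** *Assume the following three conditions.*

*(i) There are two players.*

*(ii) $\mathrm{pa}(U_1)=\mathrm{pa}(U_2)$.*

*(iii) Both players have sufficient recall.*

*Then there is a least closed set $H^*$, which is computable in polynomial time, and the following hold.*

*(a) Every game on $G$ has a Nash equilibrium that ignores all arcs in $I\setminus H^*$.*

*(b) For every observation $(t,X)\in H^*$, there are a zero-sum game on $G$ with value $0$ and a constant $c>0$ such that, against one fixed optimal strategy of the opponent, every strategy of the owner of $X$ that ignores $(t,X)$ earns at most $-c$. No Nash equilibrium of this game ignores $(t,X)$.*

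*In particular, (2) holds for every set $J$ of observations.*

The reduction and part (a) are due to Milch and Koller (2008). We include short proofs to keep the paper self-contained. Part (b) is the new result.

**Conditions (i) and (ii).** These describe the diagrams of two-player zero-sum games. They also cover general-sum games in which the same variables determine both payoffs. Theorem 2 shows that neither condition can be dropped.

**Condition (iii).** Perfect recall implies sufficient recall. For one agent the condition is called solubility, and it is the assumption made by van Merwijk et al. (2022).

**Own moves.** Part (b) cannot be extended to all arcs of $H^*$. Suppose one player owns $D$ and $X$, the only arc in $I$ is $(D,X)$, and the payoffs depend on $D$ and $X$. Then $(D,X)\in H^*$, although a constant pair of actions is optimal. Van Merwijk et al. (2022) exclude such arcs for the same reason.

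**Example.** Let a covariate $Z$ cause a label $Y$. An adversary sees $(Z,Y)$ and sets a second covariate $T$. A learner sees $(Z,T)$ and makes a prediction $L$, and the loss depends on $(Y,L)$. Here $H^*=\{(Z,L)\}$, so some minimax predictor uses only the cause of $Y$, as in Rojas-Carulla et al. (2018). Now let the learner also see a chance variable $W$ with parents $Y$ and $T$. Then $H^*=I$. Each of $Z$, $W$ and the adversarial covariate $T$ is therefore needed by every minimax predictor in some model.

### 2.2 Case II: Three Players or Different Payoff Variables

**Theorem 2 (limits of the criterion).** *In each of the following classes there is a diagram, with one decision per player, that has a dispensable observation belonging to every closed set:*

*(a) two players with $\mathrm{pa}(U_1)\ne\mathrm{pa}(U_2)$;*

*(b) three players with $\mathrm{pa}(U_1)=\mathrm{pa}(U_2)=\mathrm{pa}(U_3)$.*

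In both diagrams, a threat by the later players makes it optimal for the first player to take a constant action.

### 2.3 Novelty and Significance of Theorems 1 and 2

**All equilibria.** Theorem 1(b) rules out every equilibrium that ignores the observation. Thus no sound graphical method can remove an additional observation, even if it only has to preserve one equilibrium of a zero-sum game.

**Range of diagrams.** Actions may be observed directly, through chance variables, or not at all. There may be hidden common causes and arbitrarily many decisions.

**Proof technique.** We construct payoffs under which both players carry out a prescribed communication protocol, including the parts that serve to test the opponent. The tests use logarithmically many bits. This prevents a player from storing the observation in an earlier action and reading it back later.

## 3 Previous Works

Lauritzen and Nilsson (2001) gave a sound reduction for single-agent diagrams with limited memory. Lee and Bareinboim (2020) and Everitt et al. (2021) proved completeness for one decision. Van Merwijk et al. (2022) proved it for chance observations in soluble diagrams, which is the closest result to ours. Their theorem allows a sum of several utility nodes but no opponent. Carey et al. (2024) obtained partial completeness results for one agent without sufficient recall.

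We use two ideas from these papers. One is to place the exclusive-or of two secrets at a collider. The other is to force a decision to relay a value by testing it against an indexed bit. We also use two familiar cryptographic ideas: checking a long message with a short key (Wegman and Carter, 1981), and protecting a bit by encoding it as a long parity (Chor et al., 1985).

For games, Koller and Milch (2003) characterized when the optimal rule at one decision can depend on the rule at another. Milch and Koller (2008) studied safe removal of arcs. Pfeffer and Gal (2007) and Antos and Pfeffer (2008) described graphical reasoning patterns and used them to simplify games. To our knowledge, none of these works shows that a retained observation is used in all equilibria of some game. Pęski (2008) compared information structures in zero-sum games, for given signal distributions rather than for all games on a graph.

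In robust prediction, Rojas-Carulla et al. (2018) and Kühne et al. (2026) gave sufficient conditions under which a predictor based on an invariant set of covariates is worst-case optimal. Theorem 1 gives a necessary and sufficient condition when variables are finite, losses are arbitrary, predictors may randomize, and the intervened mechanisms form a player with sufficient recall.

## 4 Proofs

In Sections 4.1 and 4.2 we assume (i)–(iii) and merge the two payoff nodes into one node $U$.

### 4.1 Proof Sketch of the Main Theorem

We build $H^*$ one arc at a time. Each new arc $(t,X)$ comes with a path from $t$ to $U$ whose later nodes are not seen by $X$. By sufficient recall, they are not seen by any decision of the same player that can influence $X$. The proof of part (b) then has two ingredients.

(A) The path lets $U$ read one bit of any string stored at $t$, at a position that $X$ cannot predict. Hence $U$ can detect, with positive probability, any error that $X$ makes in copying the string. The communication needed for this is enforced by the same method applied to earlier arcs.

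(B) If the penalties decrease fast enough along this recursion, a player always loses more by corrupting a message than it gains from the later tests that depend on the message.

We finally require $X$ to copy $m$ random bits from $t$, while everything else that $X$ sees has only $O(\log m)$ bits.

### 4.2 Proof of Theorem 1

**Certificates.** The *moral graph* of an ancestral set joins any two nodes that lie in the family of a common node of the set. We use the following criterion of Lauritzen et al. (1990). For disjoint sets $A,B,S$ in a directed acyclic graph, $S$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup S$.

Let $A(H)$ consist of $U$ and its ancestors in $G_H$, and let $M(H)$ be its moral graph with respect to $G_H$. For a decision $X\in A(I)$, let $C_X$ be the component of $U$ in $M(I)$ after $\mathrm{fa}(X)$ is removed. By the criterion, for distinct decisions $X,D\in A(I)$,

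$$X \text{ relies on } D \iff \mathrm{fa}(D)\cap C_X\neq\emptyset. \tag{4}$$

Let $(t,X)\in I$ with $X\in A(H)$. An *$H$-certificate* for $(t,X)$ is a sequence of distinct nodes $t=a_0,a_1,\dots,a_l=U$, together with an integer $0\le q<l$, such that:

- $a_1,\dots,a_l\notin\mathrm{fa}(X)$;
- $a_q\to a_{q-1}\to\dots\to a_0$ is a directed path, and $a_0,\dots,a_{q-1}$ are chance nodes;
- $a_q,\dots,a_l$ is a path in $M(H)$.

A certificate stays valid when $H$ grows, and it satisfies $a_1,\dots,a_l\in C_X$. Put $p=\max(q,1)$. The certificate is *clean* if $a_p$ is not a decision of the owner of $X$.

Start with $H_0=\emptyset$. As long as some arc $e_r\notin H_{r-1}$ has an $H_{r-1}$-certificate, put $H_r=H_{r-1}\cup\{e_r\}$. Let $H_N$ be the final set. Both ends of every arc of $H_r$ lie in $A(H_r)$.

**Protocols.** A *protocol* is a finite list of *registers*. Each register is a bit string of fixed length stored at a node, and the value of a node is the tuple of its registers. A register is either a *coin* or *computed*. A computed register has a *prescription*, which is a function of earlier registers stored in the family of its node.

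Chance nodes and $U$ draw their coins uniformly and independently, and they follow the prescriptions. At a decision, the player may write any values. The *honest* strategy behaves as the chance nodes do.

A computed register at a decision is a *duty* of that decision's owner. It is *violated* if it differs from its prescription, evaluated at the actual values of the other registers. An *alarm* is an event determined by the registers at $U$.

A protocol is *enforced* if its duties can be ordered as $d_1,\dots,d_R$ and assigned alarms $T_1,\dots,T_R$ so that the following hold for some $\delta\in(0,1]$.

**(E1)** Whatever the players do, $T_j$ does not occur unless one of $d_1,\dots,d_j$ is violated.

**(E2)** Suppose the owner of $d_j$ uses any strategy and the opponent is honest. Let $V_i$ be the probability that $d_i$ is violated. Then

$$\Pr(T_j)\ \ge\ \delta V_j-\sum_{i<j}V_i .$$

The order of the duties need not agree with the order of the registers or of the nodes.

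The theorem follows from four lemmas.

**Lemma 3.** *The following hold.*

*(a) $H_N$ is the least closed set, and it is computable in polynomial time.*

*(b) Every decision in $A(H_r)$ has a child in $A(H_r)$ that is a chance node or $U$.*

*(c) If $X\in A(I)$ and $D$ are decisions of the same player, and $D$ is a proper ancestor of $X$ in $G$, then $\mathrm{fa}(D)\cap C_X=\emptyset$.*

*(d) Every $e_r$ has a clean $H_{r-1}$-certificate.*

**Lemma 4.** *If $H$ is closed, every game on $G$ has a Nash equilibrium that ignores $I\setminus H$.*

**Lemma 5.** *For every enforced protocol there are zero-sum payoffs and a constant $\gamma>0$ such that honest play gives payoff $0$, and any strategy earns at most $-\gamma\sum_jV_j$ against the honest opponent.*

**Lemma 6.** *For every $(t,X)\in H_N$ and $m\ge2$, there is an enforced protocol with an $m$-bit coin $z$ at $t$ and a duty at $X$ to copy $z$. All its other registers have total length $O(\log m)$, with a constant depending only on $G$.*

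**Proof of Lemma 3.**

(a) Certificates are found by graph search, and $N\le|I|$. This gives the running time.

Let $H'$ be closed, and suppose $H_{r-1}\subseteq H'$ but $e_r=(t,X)\notin H'$. The certificate of $e_r$ is a path from $t$ to $U$ in the moral graph of the $G_{H'}$-ancestral set generated by $\{U\}\cup\mathrm{pa}(X)$. It avoids $H'_X\cup\{X\}$, which contradicts (3). By induction, $H_N\subseteq H'$.

Next, write $H=H_N$ and suppose (3) fails at a decision $X\in A(H)$. Let $A'$ be the $G_H$-ancestral set generated by $\{U\}\cup\mathrm{pa}(X)$. Its moral graph contains a path from $U$ to $\mathrm{pa}(X)\setminus H_X$ that avoids $H_X\cup\{X\}$. Stop this path at its first node in $\mathrm{pa}(X)$. If it lies in $M(H)$, it is a certificate with $q=0$ for an arc outside $H$.

Otherwise, consider its first edge outside $M(H)$, which starts at some $a\in A(H)$. This edge comes from the family of a node $u\in A'\setminus A(H)$, so $a\to u$ in $G_H$. Follow a directed path of $G_H$ from $u$ to its first node $t$ in $\mathrm{pa}(X)$. All nodes from $u$ to $t$ lie outside $A(H)$ and have an incoming arc in $G_H$. They are therefore chance nodes, and $t\notin H_X$. This gives a certificate with $q\ge1$.

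Both cases contradict the choice of $N$, so $H_N$ is closed.

(b) An arc whose tail is a decision $D$ can be certified only with $q=0$, and hence only after $D$ has become an ancestor of $U$. Consider the first $r$ with $D\in A(H_r)$. No arc of $H_r$ leaves $D$, so a directed path from $D$ to $U$ in $G_{H_r}$ begins with an arc into a chance node or $U$.

(c) A directed path from $X$ to $U$ avoids $\mathrm{fa}(D)$. Thus $X\in C_D$, and $D$ relies on $X$. By sufficient recall, $X$ does not rely on $D$. Now apply (4).

(d) We use induction on $r$. Let $e_r=(t,X)$, and call a decision *own* if it has the same owner as $X$. By (c), no own decision in $C_X$ is an ancestor of $X$. Hence every certificate with $q\ge1$ is clean.

Suppose $q=0$ and $a_1$ is own. Then $t$ and $a_1$ lie in the $G_{H_{r-1}}$-family of some $w\in A(H_{r-1})$. Since $a_1$ is not an ancestor of $X$, we have $w\ne t$. Thus $t\to w$, and $w$ is $a_1$ or a child of $a_1$. In particular, $w$ is neither $X$ nor an ancestor of $X$. A directed path from $w$ to $U$ in $G_{H_{r-1}}$ therefore avoids $\mathrm{fa}(X)$, and prefixing it with $t$ gives a certificate. If $w$ is not own, this certificate is clean.

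If $w$ is own, then $(t,w)\in H_{r-1}$, and this arc has a clean certificate by induction. Since $w\in C_X$, the decision $X$ relies on $w$. Hence $w$ does not rely on $X$, which means $\mathrm{fa}(X)\cap C_w=\emptyset$. The clean certificate of $(t,w)$ is then also a clean certificate of $(t,X)$. ∎

**Proof of Lemma 4.** We use the perturbation of Selten (1975). For small $\varepsilon>0$, an *$\varepsilon$-rule* gives every action probability at least $\varepsilon$. Let each decision $X$ be a separate agent that receives its owner's payoff and chooses an $\varepsilon$-rule depending only on $H_X$. The strategy sets are compact and convex, and the payoffs are multi-affine. Hence this game has an equilibrium $\sigma^\varepsilon$.

For a decision $X$ of player $i$, put

$$Q_X(o,a)=\mathbb E[u_i\mid \mathrm{pa}(X)=o,\ X=a].$$

The contexts $o$ of positive probability are the same under all profiles of $\varepsilon$-rules. Neither their probabilities nor $Q_X$ depends on the rule at $X$.

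Under $\sigma^\varepsilon$, the distribution factorizes according to $G_H$. If $X\notin A(H)$, then $Q_X$ does not depend on $a$. Otherwise, (3) shows that $Q_X$ depends on $o$ only through $H_X$. In both cases, $\sigma^\varepsilon_X$ maximizes the expectation of $Q_X(o,\cdot)$ among all $\varepsilon$-rules, in every context $o$ of positive probability.

Order one player's decisions as $D_1,\dots,D_n$ so that $D_j$ does not rely on $D_i$ when $i<j$. Take any strategy of this player made of $\varepsilon$-rules, and let the opponent follow $\sigma^\varepsilon$. Replace the player's rules by those of $\sigma^\varepsilon$, in the order $D_n,\dots,D_1$.

If $D_j\notin A(I)$, the replacement at $D_j$ has no effect on the payoff. Otherwise, at that moment the profile differs from $\sigma^\varepsilon$ only at $D_1,\dots,D_j$. By the d-separation in the definition of reliance, $Q_{D_j}$ is the same as under $\sigma^\varepsilon$. Thus no replacement lowers the payoff.

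It follows that $\sigma^\varepsilon$ is an equilibrium against all deviations made of $\varepsilon$-rules. Any limit point as $\varepsilon\to0$ is a Nash equilibrium that ignores $I\setminus H$. ∎

**Proof of Lemma 5.** Put $\theta_j=(\delta/3)^j$. When $T_j$ occurs, the owner of $d_j$ pays $\theta_j$ to the other player. Averaging over the coins of $U$ makes the total transfer a function of $\mathrm{pa}(U)$. By (E1), honest play gives payoff $0$.

Let one player face the honest opponent. If $d_j$ belongs to the opponent, then $V_j=0$, and (E1) gives $\Pr(T_j)\le\sum_{i<j}V_i$. If $d_j$ belongs to the player, (E2) applies. In both cases, alarm $j$ contributes at most $\theta_j(\sum_{i<j}V_i-\delta V_j)$ to the player's payoff. Since $\sum_{j>i}\theta_j\le\delta\theta_i/2$, the payoff is at most

$$-\sum_i V_i\Bigl(\delta\theta_i-\sum_{j>i}\theta_j\Bigr)\ \le\ -\frac{\delta\theta_R}{2}\sum_iV_i. \qquad ∎$$

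**Proof of Lemma 6.** For a string $x$, let $\lambda$ be the least integer with $2^\lambda>|x|$. We pad $x$ with zeros to length $2^\lambda$ and write $x[k]$ for its bit at position $k\in\{0,1\}^\lambda$. The last position always holds $0$. Fix clean certificates for all the arcs $e_r$. All choices of nodes and paths below are made independently of $m$.

**Step 1: construction.** For each level $r=0,\dots,N$ we define three routines. They create new registers and append duties to the list $d_1,d_2,\dots$. Every call creates its own fresh registers.

**$\mathrm{Send}_r(x)$**, where $x$ is stored at a node of $A(H_r)$. Copy $x$ from node to node along a directed path to $U$ in $G_{H_r}$. Call $\mathrm{Enforce}_r$ on every new copy that is stored at a decision.

**$\mathrm{Enforce}_r(y)$**, where $y$ is a duty at $D\in A(H_r)$ with prescription $x$ or $x\oplus x'$, and the inputs are stored in the $G_{H_r}$-family of $D$. Call $\mathrm{Probe}_r(\cdot,D)$ separately on $y$ and on each input. Each call returns a position and a bit at $U$. Then append $y$ to the list. Its alarm occurs if the returned positions coincide and the returned bits violate the prescription.

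**$\mathrm{Probe}_r(x,D)$**, where $D\in A(H_r)$ is a decision and $x$ is stored in its $G_{H_r}$-family. Each call has an *index* $k$, and it aims to return $(k,x[k])$. There are two kinds.

*Local probe: $x$ is stored at $D$.* Take a child $u$ of $D$ as in Lemma 3(b). Create at $u$ a $\lambda$-bit coin $k$ and the register $(k,x[k])$. Apply $\mathrm{Send}_r$ to the latter, and return the value received at $U$.

*Arc probe: $x$ is stored at $v$, where $(v,D)=e_h$ and $h\le r$.* Let $v=a_0,\dots,a_l=U$, with parameters $q$ and $p$, be the clean certificate of $e_h$. All the calls below are made at level $h-1$, and families are taken in $G_{H_{h-1}}$.

1. *Create a key.* For $p\le j\le l$, create a coin $s_j$ at $a_j$. It consists of $\lambda+1$ blocks, each of length $2l(N+1)+1$. If $q\ge2$, copy $s_q$ along the chance nodes $a_{q-1},\dots,a_1$, and call the copies $s_{q-1},\dots,s_1$. Thus $s_1=s_p$ always. Let $(k,\rho)\in\{0,1\}^\lambda\times\{0,1\}$ be the block parities of this string.

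2. *Let $U$ recover the key.* For $p\le j<l$, choose $w_j\in A(H_{h-1})$ whose family contains $a_j$ and $a_{j+1}$. Create the register $s_j\oplus s_{j+1}$ at $w_j$. Enforce it if $w_j$ is a decision, and Send it. The node $U$ adds the received strings to its own coin $s_l$ and takes block parities. Call the result $(\hat k,\hat\rho)$.

3. *Transmit the masked bit.* Create a one-bit register $y$ with prescription $x[k]\oplus\rho$, computed from $x$ and $s_1$.

   - If $q=0$, store $y$ at a node $w\in A(H_{h-1})$ whose family contains $v$ and $a_1$. Send it, and let $\hat y$ be the received bit. If $w$ is a decision, also call $\mathrm{Probe}(x,w)$, which returns some $(k',b')$, and then append $y$ to the list. Its alarm occurs if $k'=\hat k$ and $b'\ne\hat y\oplus\hat\rho$.
   - If $q\ge1$, store $y$ at the chance node $v$, and create a copy $y'$ of it at $D$. Send $y'$, and let $\hat y$ be the received bit. Then append $y'$ to the list. Its alarm occurs if $\hat k$ is the last position and $\hat y\ne\hat\rho$.

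4. Return $(\hat k,\hat y\oplus\hat\rho)$.

To obtain the protocol of the lemma, create $z$ at $t$, create its copy at $X$, and call $\mathrm{Enforce}_N$ on this copy.

**Step 2: termination and size.** An arc probe lowers the level. At a fixed level, Send calls Enforce only at strictly later nodes, and a local probe calls Send only at a strictly later node. Hence the recursion terminates, and its call tree does not depend on $m$.

A probe of an $n$-bit string never copies that string. It directly creates only registers of length $O(\log(n+1))$. Its subcalls act on these short registers, apart from at most one further probe of the original string. By induction on the call tree, all registers other than $z$ and its copy have total length $O(\log m)$.

The same observation gives a bound that we need in Step 4:

> (∗) A call $\mathrm{Probe}(x,\cdot)$, including its subcalls, creates at most $N+1$ registers whose prescriptions read $x$. Each reads one position of $x$, selected by a register created within that call.

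**Step 3: correctness.** If no duty created within a call is violated, then Send delivers its input and Probe returns $(k,x[k])$. For an arc probe this holds because the sum in item 2 telescopes to $s_p$. These statements are true for all values of the coins, including coins chosen dishonestly.

Every duty is listed after all the duties in the calls that supply its alarm. So if none of $d_1,\dots,d_j$ is violated, the alarm of $d_j$ is evaluated on correct data about a correct register, and it does not occur. This proves (E1).

**Step 4: the indices are hidden.** Fix a decision $D$. Let its owner use a deterministic strategy, and let the opponent be honest. Call a node *honest* if it is not a decision of the owner of $D$. Every register is then a function of the uniformly distributed vector $\omega$ of coins at honest nodes.

We claim:

> (∗∗) Conditionally on the values of the nodes in $\mathrm{fa}(D)$, the indices of the calls $\mathrm{Probe}(\cdot,D)$ are independent and uniform.

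Each of these indices is a function of an honest coin created directly by its call. For an arc probe, this is where the certificate must be clean.

Fix one call $\mathrm{Probe}(x,D)$, with index $k$, and fix $\alpha\in\{0,1\}^\lambda$. It suffices to find a bijection of the values of $\omega$ that replaces $k$ by $k\oplus\alpha$, while preserving the other indices and the values on $\mathrm{fa}(D)$. For a local probe, add $\alpha$ to the coin $k$. This coin is stored at a child of $D$, so the values on $\mathrm{fa}(D)$ do not change.

For an arc probe, let $\mathcal A$ consist of $D$ and its ancestors in $G$. Item 2 makes at most $2l$ calls of Probe on the strings $s_j$. By (∗), these calls create at most $2l(N+1)$ registers that each read one position of some $s_j$. *Mark* the positions read by those of them that are stored in $\mathcal A$. Every block has an unmarked position.

Define a string $\Delta$ whose block parities are

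$$\bigl(\alpha,\ x[k]\oplus x[k\oplus\alpha]\bigr) \tag{5}$$

by putting a single $1$ at the first unmarked position of each block that must have odd parity. Add $\Delta$ to every coin $s_j$ of this call that is stored at an honest node. This replaces $k$ by $k\oplus\alpha$ and leaves the other indices unchanged.

We show that, within $\mathcal A$, each $s_j$ is shifted by $\Delta$ and every other register keeps its value. We proceed in topological order, and in order of creation within a node.

- A node of $\mathcal A$ that is not honest is $D$, or an ancestor of $D$ with the same owner. Since $a_1,\dots,a_l\in C_D$, the definition of $C_D$ and Lemma 3(c) show that its family contains no $a_j$ with $j\ge1$. Its parents are unchanged, so its action is unchanged.
- The copies in item 1 are shifted by $\Delta$.
- If $s_j\oplus s_{j+1}$ is stored in $\mathcal A$, then so are both summands. They are at honest nodes by the first point, so both are shifted and their sum is unchanged.
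- A register that reads one position of some $s_j$ has an unchanged selector. The position is marked, so the bit it reads is unchanged.
- The masked bit $x[k]\oplus\rho$ is unchanged by (5).
- No other prescription in $\mathcal A$ reads the strings $s_j$.

In particular, the values on $\mathrm{fa}(D)$, the string $x$ and the marked positions are unchanged. The vector (5) is the same for $k$ and for $k\oplus\alpha$. A second application of the map therefore uses the same $\Delta$, so the map is an involution. This proves (∗∗).

**Step 5: detection.** Every strategy is equivalent to a mixture of deterministic strategies, obtained by drawing an action for each context in advance. Since (E2) is linear, we may assume that the strategy is deterministic.

Let $d_j$ be stored at $D$. Whether it is violated is determined by the values on $\mathrm{fa}(D)$. Condition on values for which it is violated, and define an event $E$ according to the type of $d_j$.

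- If $d_j$ was listed by Enforce, the conditioned values determine the first wrong position. Let $E$ be the event that the indices of its two or three probes all equal that position.
- If $d_j$ is the masked bit $y$ of an arc probe with $q=0$, the conditioned values determine the position $k$ in its prescription. Let $E$ be the event that the index of the additional call $\mathrm{Probe}(x,D)$ equals $k$.
- If $d_j$ is the copy $y'$ of an arc probe with $q\ge1$, let $E$ be the event that the index of that probe is the last position.

By (∗∗), $E$ has conditional probability at least $\delta=2^{-3\Lambda}$, where $\Lambda$ is the largest $\lambda$ used in the protocol. By Step 3, on $E$ either $T_j$ occurs or an earlier duty is violated. Hence

$$\delta V_j\le\Pr(T_j)+\sum_{i<j}V_i,$$

which is (E2). ∎

**Proof of Theorem 1.** Put $H^*=H_N$. Lemmas 3(a) and 4 give the first assertion and part (a).

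For part (b), let $(t,X)\in H^*$ be an observation, and suppose player 1 owns $X$. Take the protocol of Lemma 6. Let $B=O(\log m)$ be the total length of the registers other than $z$ and its copy, and choose $m\ge B+1$. Use the payoffs of Lemma 5. The honest pair $(\sigma_1,\sigma_2)$ is then a Nash equilibrium, and the value of the game is $0$.

Let $\tau_1$ ignore $(t,X)$, and play it against $\sigma_2$. Since $t$ is a chance node or a decision of player 2, the string $z$ is uniform. The rule at $X$ depends only on the value $o$ of $\mathrm{pa}(X)\setminus\{t\}$, which has at most $2^B$ possibilities. Write $\tau_1(\zeta\mid o)$ for the probability that the rule enters $\zeta$ in the copy. The copy is correct with probability

$$\sum_{o}\sum_{\zeta}\Pr(o,\,z=\zeta)\,\tau_1(\zeta\mid o)\ \le\ \sum_o2^{-m}\ \le\ \frac12 .$$

By Lemma 5, the expected payoff satisfies $u_1(\tau_1,\sigma_2)\le-\gamma/2$. We may therefore take $c=\gamma/2$.

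Finally, every Nash equilibrium $(\tau_1,\tau_2)$ of this zero-sum game satisfies

$$u_1(\tau_1,\sigma_2)\ \ge\ u_1(\tau_1,\tau_2)\ \ge\ u_1(\sigma_1,\tau_2)\ \ge\ 0 .$$

So no equilibrium ignores $(t,X)$. ∎

### 4.3 Proof of Theorem 2

**Part (a).** Let $V$ be a chance node without parents. Player $i$ owns $X_i$, and

$$\mathrm{pa}(X_1)=\{V\},\quad \mathrm{pa}(X_2)=\{V,X_1\},\quad \mathrm{pa}(U_1)=\{X_1,X_2\},\quad \mathrm{pa}(U_2)=\{V,X_2\}.$$

The arc $V\to U_2$ forces $(V,X_2)$ into every closed set. The path $V\to X_2\to U_1$ then forces $(V,X_1)$.

In any game on this diagram, let player 1 play a constant action $a^*$ that maximizes $\min_bu_1(a,b)$. After $a^*$, player 2 chooses an action that maximizes $u_2$ given $V$. After any $a\ne a^*$, player 2 chooses an action that minimizes $u_1(a,\cdot)$.

Player 2 is playing a best response. For every value of $V$, player 1 earns at least $\min_bu_1(a^*,b)$ from $a^*$, and at most this amount from any other action. This is a Nash equilibrium that ignores $(V,X_1)$.

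**Part (b).** Let $V$ and $W$ be chance nodes, where $V$ has no parents. Player $i$ owns $X_i$, and

$$\mathrm{pa}(X_1)=\{V\},\quad \mathrm{pa}(X_2)=\{X_1\},\quad \mathrm{pa}(W)=\{V,X_2\},\quad \mathrm{pa}(X_3)=\{V,W,X_1\}.$$

Every payoff node has parents $\{X_1,X_2,X_3\}$. The paths

$$W\leftarrow X_2\to U_3,\qquad V\to W\leftarrow X_2\to U_3,\qquad V\to X_3\to U_1$$

successively force $(W,X_3)$, $(V,X_3)$ and $(V,X_1)$ into every closed set.

In any game on this diagram, let player 1 play a constant action $a^*$ that maximizes $\min_{b,b'}u_1(a,b,b')$. After $a^*$, players 2 and 3 play a Nash equilibrium of the finite game obtained by fixing $X_1=a^*$. After any $a\ne a^*$, they play a fixed pair that minimizes $u_1(a,\cdot,\cdot)$, which is possible because both observe $X_1$. As in part (a), no player gains by deviating, and $(V,X_1)$ is ignored. ∎

## 5 Conclusions

For two players with sufficient recall and common payoff variables, the reduction of Milch and Koller removes exactly the dispensable observations. Every observation that it keeps has positive value in some zero-sum game and is used in all equilibria of that game. With three players, or with different payoff variables, threats can make further observations dispensable.

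Three questions are not answered here. The first is when a player must remember its own earlier action, which depends on whether that action has to be randomized. The second is completeness when the payoff is required to be a sum of terms with prescribed parents; our tests combine their information at a single node. The third is an exact criterion for the diagrams of Section 2.2. By Theorem 2, such a criterion has to account for the punishments available to the players who observe a deviation.
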